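# A Universal Design for Branching and Nested Hyperparameter Optimization with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tuning problems contain options that are present only under one setting of another option. Zhang, Hung, Lin and Liu (2024) give a Gaussian process kernel for such branching and nested parameters. Their regret bound is informative only when the budget exceeds the number of configurations, which can be exponential in the number $p$ of variables. The kernel also has $p$ correlation parameters, which are unknown in practice. We show that the difficulty of the problem is governed by one number, the total weight $\Gamma$ of the kernel, and that the correlation parameters need not be known. A single randomized design, followed by one confirmation batch, has simple regret at most $Ce^{C\Gamma}n^{\eta}(p/n)^{\min(\nu/d,1/2)}$ after $n$ exact evaluations, on the unit ball of every valid kernel. Here $\eta>0$ is arbitrary, and $d$ shared variables have Matérn smoothness $\nu$. The exponent of $n$ is optimal among bounds polynomial in $p$. Conversely, for every valid kernel with qualitative nested variables, every adaptive randomized procedure needs $ce^{c\Gamma}$ evaluations, even if it knows the kernel. Polynomial budgets therefore suffice for these kernels exactly when $\Gamma=O(\log p)$. Validity of the kernel bounds $\Gamma$ independently of the number of nested variables.

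## 1 INTRODUCTION

The search space of a learning system is usually conditional. Choosing an architecture activates one list of options, and choosing an optimizer activates another. The controlling choices are called branching variables, and the options they activate are called nested variables. Each evaluation is a training run, so the central question is how many evaluations are needed.

Zhang et al. (2024) propose a kernel for these spaces and an expected improvement (EI) procedure called B&N. They bound its simple regret by $(L/n)^{\nu/d}$, up to logarithms, where $L$ counts the configurations of the branching and nested variables. They also ask how initial designs should be built for such spaces.

Two difficulties remain. A branch with forty binary options already has $L\ge 2^{40}$. In addition, each option has its own correlation parameter, and the user does not know whether a few options matter greatly or all matter a little. A useful guarantee has to handle both difficulties together.

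This paper makes four contributions.

1. We construct a design that does not depend on the correlation parameters. For bounded total weight $\Gamma$, it recovers the objective uniformly, and hence optimizes it, with a budget nearly linear in the number of variables (Theorem 2).
2. For qualitative nested variables, we prove a lower bound exponential in $\Gamma$ for each valid kernel and all randomized procedures (Theorem 3). This identifies exactly the families of such kernels that admit polynomial budgets.
3. We show that the convergence exponent is optimal, and that both randomization and exact evaluations are needed (Theorem 4).
4. We correct the published validity condition and show that validity alone bounds the total weight of the nested variables (Theorem 1).

## 2 A UNIVERSAL DESIGN FOR BRANCHING AND NESTED TUNING PARAMETERS

### 2.1 Previous Work

Hung et al. (2009) introduced kernels and Latin hypercube designs for branching and nested factors. Bull (2011) and Berkenkamp et al. (2019) analyze Bayesian optimization with unknown lengthscales in a fixed dimension. In high dimension, Chen et al. (2012) and Wang et al. (2016) assume that only a few variables or directions affect the objective. We make no such assumption. Darges and Weidensager (2026) learn kernel weights from data by norm minimization.

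The use of weights to describe tractability goes back to Sloan and Woźniakowski (1998). Methods that work without knowing the weights exist for integration (Goda and L'Ecuyer, 2022) and for mean-square approximation (Adcock et al., 2024). A small mean-square error does not locate a maximum in high dimension. Indeed, uniform recovery of bounded Boolean polynomials of degree $k$ takes order $p^k$ exact evaluations (van Doornmalen et al., 2026).

The closest upper bound is that of Kunsch (2018). He obtains uniform approximation in tensor product Hilbert spaces at nearly linear cost in the dimension. His method needs the kernel, and it measures Gaussian linear functionals rather than function values. Krieg (2026) proves general lower bounds for randomized optimization, which also hold for linear measurements. In view of Kunsch's result, no bound of that kind can give Theorem 3.

Our design draws on group screening (Watson, 1961), random features (Rahimi and Recht, 2007), precision sampling (Andoni et al., 2011), color coding (Alon et al., 1995) and randomized multilevel estimation (Rhee and Glynn, 2015). The selection rule follows Goldenshluger and Lepski (2011). Lemma 2 is in the spirit of the reverse Bonami–Beckner inequality for sparse functions of Lovett and Zhang (2015).

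### 2.2 The Kernel and Its Total Weight

There are $d\ge0$ shared variables $w\in[0,1]^d$ and $p$ further variables $x_1,\dots,x_p$. The first $q$ of these are branching, and $x_k$ has $l_k$ levels. The others are nested. The set $\mathcal V_{kb}$ indexes the nested variables that are active when $x_k=b$, and these sets are disjoint. A nested variable is either qualitative with $g_j$ levels or quantitative with range $[0,1]$. All level counts lie between $2$ and $g$.

**Definition 1** (Zhang et al., 2024). The kernel is $R=R_\theta(w,w')\prod_{k\le q}R_k(x,x')$. The factor $R_\theta$ is a Matérn correlation of smoothness $\nu$, and
$$
R_k(x,x')=\begin{cases}e^{-\gamma_k},&x_k\ne x_k',\\[2pt] \prod_{j\in\mathcal V_{kb}}e^{-\phi_j\operatorname{dist}(x_j,x_j')},&x_k=x_k'=b.\end{cases}
$$
Here $\gamma_k,\phi_j\in[0,\infty)$. The distance is $\mathbf 1\{x_j\neq x_j'\}$ for qualitative variables and $|x_j-x_j'|$ for quantitative ones.

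The kernel is *valid* if it is positive semidefinite. We then write $\|f\|$ for the norm in its reproducing kernel Hilbert space (RKHS). Functions in this space ignore inactive variables.

Give a branching variable the *weight* $\omega_k=1-e^{-\gamma_k}$. Give a nested variable the weight $\omega_j=1-e^{-\phi_j}$ if it is qualitative, and $\omega_j=\phi_j$ if it is quantitative. Put
$$
\Gamma=\sum_{j=1}^p\omega_j,\qquad \Gamma_{kb}=\sum_{j\in\mathcal V_{kb}}\omega_j .
$$

For nested variables, let $M_j=g_j/(1+(g_j-1)e^{-\phi_j})$ in the qualitative case and $M_j=1+\phi_j/2$ in the quantitative case. The product $M_{kb}=\prod_{j\in\mathcal V_{kb}}M_j$ is the magnitude of the branch in the sense of Leinster (2013).

**Theorem 1.** *Let $T_k$ be the $l_k\times l_k$ matrix with diagonal entries $1/M_{kb}$ and off-diagonal entries $e^{-\gamma_k}$. The kernel is valid if and only if every $T_k$ is positive semidefinite. In that case*
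$$
\Gamma\le\sum_{k=1}^q(l_k+1)(e^{2\gamma_k}-1).
$$

**Remark 1.** For qualitative variables, the criterion is a case of the group-kernel criterion of Roustant et al. (2020). Theorem 1 of Zhang et al. (2024) tests one nested variable at a time, which is not sufficient. Take two branches with three binary nested variables each, and let $\phi_j=\gamma=\log2$. Their condition holds, but $1/M_{kb}=27/64<1/2$, so the kernel is indefinite.

### 2.3 A New Design for Branching and Nested Parameters

The *depth-$t$ cells* of a quantitative variable are the $2^t$ dyadic intervals of $[0,1]$. A qualitative or branching variable has one depth-0 cell, and its depth-1 cells are its levels. Fix $\tau\in(0,1/4]$ and integers $K,\Lambda\ge0$, and let $J=\lceil\log_2(2p)\rceil$. We first describe the design for $d=0$.

**Definition 2.** One *round* consists of the following steps, each using fresh randomness.

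1. For each branching variable, toss a fair coin. On heads it is *live* and its nested variables are *frozen*. On tails the roles are reversed.
2. Give each quantitative variable a depth $t_j$ with $\mathbb P(t_j=t)=(1-2^{-\tau})2^{-\tau t}$ for $t\ge0$. All other variables have $t_j=0$.
3. Draw a uniform base value $y_j$ for each variable. If $j$ is live, draw $y_j'$ uniformly from the depth-$t_j$ cell of $y_j$. Otherwise put $y_j'=y_j$.
4. Give each variable a rank $\ell_j\in\{0,\dots,J\}$ with $\mathbb P(\ell_j\ge i)=2^{-i}$, and a uniform tag $\xi_j\in(0,1]$. Its *type* is $(\ell_j,t_j)$.
5. A *profile* $\kappa$ assigns a nonnegative integer to each type. Whenever $\kappa(\ell,t)>0$, it splits the variables of that type into $\kappa(\ell,t)$ blocks according to $\lceil\kappa(\ell,t)\xi_j\rceil$. For every profile with $\sum\kappa(\ell,t)\le K$ and $\sum t\,\kappa(\ell,t)\le\Lambda$, evaluate the contrast
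$$
D_\kappa f=\sum_{\mathcal B}(-1)^{|\mathcal B|}f(y^{\mathcal B}).
$$
The sum is over sets $\mathcal B$ of blocks. The point $y^{\mathcal B}$ uses $y'$ on those blocks and $y$ elsewhere.

The same data can be analyzed under any candidate weights $\psi\in\{2^{-1},\dots,2^{-J}\}^p$. Write $|\psi|=\sum_j\psi_j$. Let $S=\{j:2^{-\ell_j}\le\psi_j\}$, let $\mathbf t=(t_j)_{j\in S}$ with sum $|\mathbf t|$, and let $\kappa$ count the types in $S$.

For a target point $x$, let $\mathcal E$ be the event that

- the members of $S$ are live and lie in distinct blocks of $\kappa$;
- $y_j$ lies in the depth-$(t_j+1)$ cell of $x_j$ for each $j\in S$;
- $y_k=x_k$ for each branching variable $k$ that has a nested variable in $S$.

Let $P_{S,\mathbf t}$ be the probability of the observed pair $(S,\mathbf t)$. Define
$$
Y_\psi(x)=\frac{D_\kappa f}{P_{S,\mathbf t}\;\mathbb P(\mathcal E\mid\text{ranks, depths})}\quad\text{on }\mathcal E,\qquad Y_\psi(x)=0\quad\text{otherwise.}
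$$
The truncation $\bar Y_\psi(x)=Y_\psi(x)\mathbf 1\{|S|\le K,\ |\mathbf t|\le\Lambda\}$ can be computed from the round.

Let $\hat f_\psi(x)$ be a median of means of $\bar Y_\psi(x)$ over independent rounds. We select
$$
\hat\psi\in\arg\min_{\psi\in\Psi}\ \max_{\psi'\in\Psi}\ \max_{x\in\mathcal X'}\big|\hat f_{\psi\vee\psi'}(x)-\hat f_\psi(x)\big|.\tag{1}
$$
Here $\vee$ is the coordinatewise maximum. The candidate set $\Psi$ and the grid $\mathcal X'$ are specified in Appendix A.2.

A variable of weight $\omega_j$ ought to be examined in a fraction of about $\omega_j$ of the rounds. The ranks arrange this for all candidate weights at once. When the candidate weights are large enough, the variables outside $S$ that share a block have small weights and add little variance.

### 2.4 Convergence Results

Let $y_n^*$ be the largest value of $f$ among the $n$ evaluated points, and let $r_n(f)=\mathbb E[\max f-y_n^*]$. Evaluations are exact unless stated otherwise. Put $a=\min(\nu/d,1/2)$, with $a=1/2$ if $d=0$. A *two-batch* procedure chooses its first batch without data and its second batch from the results of the first.

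**Theorem 2.** *Fix $\eta>0$. The following hold with a constant $C$ that depends only on $g,d,\nu,\theta$ and $\eta$. The procedures do not use $\gamma,\phi,\theta$ or $\|f\|$.*

*(a) For $G\ge1$ and $\varepsilon,\delta\in(0,1/2]$, there are a nonadaptive random design with at most*
$$
e^{CG}\,p^{1+\eta}\,\varepsilon^{-1/a-\eta}\log(1/\delta)
$$
*points and a reconstruction $\hat f$ with the following property. For every valid kernel with $\Gamma\le G$ and every $f$ in its RKHS, $\|\hat f-f\|_\infty\le C\varepsilon\|f\|$ with probability at least $1-\delta$.*

*(b) For each $n$ there is one two-batch procedure such that, for every valid kernel and every $f$ in its RKHS,*
$$
r_n(f)\le Ce^{C\Gamma}\,n^{\eta}\,(p/n)^{a}\,\|f\|.
$$

The exponential dependence on $\Gamma$ is needed for each individual kernel.

**Theorem 3.** *There is $c=c(g)>0$ with the following property. Take any valid kernel whose nested variables are qualitative, and any $n\le ce^{c\Gamma}$. Then every adaptive randomized procedure, even one that knows the kernel, has $\sup_{\|f\|\le1}r_n(f)\ge1/4$.*

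Theorems 2 and 3 immediately give a classification.

**Corollary 1.** *Fix $g$ and the Matérn factor. For any family of valid kernels with qualitative nested variables, the following statements about their unit balls are equivalent.*

1. *$\Gamma=O(\log(p+1))$.*
2. *With the kernel known, a budget polynomial in $p$ gives regret at most $1/5$.*
3. *With the kernel unknown, a budget polynomial in $p$ and $1/\varepsilon$ gives regret at most $\varepsilon$.*

The next theorem examines the remaining factors in Theorem 2.

**Theorem 4.** *Let $d=0$. For each $p\ge3$ there is a valid kernel with $q=1$, $g=2$ and $\Gamma\le2$ such that the following holds. For each $A\ge1$ there is $c_A>0$ such that, for all large $p$ and all $n\le p^A$, the quantity $\sup_{\|f\|\le1}r_n(f)$ is at least*

*(a) $c_An^{-1/2}$ for every procedure, and $c_A$ if $n\le p/200$;*

*(b) $c_A\min(1,\sqrt{p/n})$ for every two-batch procedure;*

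*(c) $c_A$ for every deterministic procedure;*

*(d) $c_A$ for every procedure, if evaluations carry independent Gaussian noise of fixed positive variance.*

The bound $c_An^{-1/2}$ persists when shared variables are added. The Matérn factor alone forces regret of order $n^{-\nu/d}$ (Bull, 2011, Theorem 1). Hence no bound polynomial in $p$ can have an exponent larger than $a$.

## 3 APPLICATIONS

### 3.1 Hyperparameter Optimization

Suppose there are a few branching variables, such as architecture and optimizer, and that the correlations between branches are bounded below. Theorem 1 then bounds $\Gamma$, however many options each branch carries. Theorem 2 gives any fixed accuracy with $O(p^{1+\eta})$ evaluations, over the entire valid range of the nested correlation parameters.

By Theorem 4(c), EI cannot match this if its initial design, parameter estimates and tie-breaking are deterministic. For fixed $p$ and very large $n$, a bound of order $(L/n)^{\nu/d}$ is smaller than ours. Splitting the budget gives the better of the two.

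The proof of Theorem 2 uses only one property of the nested correlations $r_j$, namely $1-r_j(u,v)\le\omega_j\operatorname{dist}(u,v)$. It also allows $l_k=1$ with $\omega_k=0$. It therefore covers unknown correlation matrices on categorical variables. It covers as well the kernel $\exp\{-\sum_j\phi_j(x_j-x_j')^2\}$ on $[0,1]^p$ with all lengthscales unknown, where $\Gamma=\sum_j\phi_j$. Bounded $\Gamma$ includes lengthscales of order $\sqrt p$ (Hvarfner et al., 2024), a few relevant variables, and mixtures of these regimes.

### 3.2 Sensitivity Analysis

Main-effect curves and interaction plots are averages of $f$ over some of its variables. Under Theorem 2(a), all such plots computed from $\hat f$ are simultaneously accurate to $C\varepsilon\|f\|$, including those conditional on a branch. The same data also give a near-optimal setting under any constraint imposed afterwards.

## 4 CONCLUSIONS AND OPEN PROBLEMS

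With qualitative nested variables, the cost of branching and nested optimization is $e^{\Theta(\Gamma)}$ up to factors polynomial in $p$ and $1/\varepsilon$, whether or not the kernel is known.

These results count evaluations only. The constants are large, a direct implementation of (1) takes exponential time, and no numerical performance is claimed. An efficient version of the selection rule would be valuable. It also remains open whether Theorem 3 extends to quantitative nested variables, and whether the factor $n^\eta$ can be removed.

## A PROOFS

### A.1 Proof of Theorem 1

By restriction and the Schur product theorem, $R$ is valid exactly when every $R_k$ is. Let $\pi_j$ be uniform for a qualitative variable. For a quantitative variable let $\pi_j=(\delta_0+\delta_1+\phi_j\,dv)/(2+\phi_j)$. In both cases
$$
\int e^{-\phi_j\operatorname{dist}(u,v)}\,\pi_j(dv)=1/M_j\quad\text{for all }u.
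$$
Let $R_{kb}$ be the kernel within branch $b$. Centering it under $\bigotimes_j\pi_j$ gives $R_{kb}-1/M_{kb}$, which is therefore positive semidefinite. For points in branches $b$ and $b'$,
$$
R_k=T_k(b,b')+\mathbf 1\{b=b'\}(R_{kb}-1/M_{kb}).
$$
This proves sufficiency. Integrating $R_k$ against the branch measures returns $T_k$, which proves necessity.

The $2\times2$ minors of $T_k$ give $M_{kb}M_{kb'}\le e^{2\gamma_k}$ for $b\ne b'$. Since $M_j\ge1+\omega_j/2$, it follows that $\Gamma_{kb}+\Gamma_{kb'}\le2(e^{2\gamma_k}-1)$. Average over pairs of branches and add $\omega_k\le e^{2\gamma_k}-1$. ∎

### A.2 Proof of Theorem 2

The estimators are homogeneous in $f$, so assume $\|f\|=1$. We start with $d=0$. Put
$$
B_0=\frac{2eg^2}{1-2^{-\tau}},\qquad B=4B_0^2 .
$$
Call $\psi$ *sufficient* if $\psi_j\ge\min(1/2,4B\omega_j)$ for all $j$. Constants may depend on $\tau$, which is chosen at the end as a function of $\eta$.

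**Lemma 1.** *For sufficient $\psi$ and every $x$, the variable $Y=Y_\psi(x)$ satisfies*
$$
\mathbb E\big[4^{-\tau|\mathbf t|}Y^2\big]\le e^{C(|\psi|+\Gamma)},\qquad \mathbb EY=f(x).
$$

*Proof.* **Step 1: the sampling probabilities.** Call $S$ *admissible* if it does not contain a branching variable together with one of its nested variables. For other $S$ the event $\mathcal E$ is impossible. For admissible $S$,
$$
(2eg^2)^{-|S|}\,2^{-|\mathbf t|}\le\mathbb P(\mathcal E\mid\text{ranks, depths})\le2^{-|\mathbf t|}.\tag{2}
$$
Indeed, the coins contribute at least $2^{-|S|}$ and the branching values at least $g^{-|S|}$. The cells contribute between $g^{-|S|}2^{-|\mathbf t|}$ and $2^{-|\mathbf t|}$. The tags contribute at least $e^{-|S|}$, because $s!/s^s\ge e^{-s}$.

Define
$$
W_j=2^{t_j}\min(2^{\ell_j},1/\psi_j)^2 .
$$
For $j\in S$ let $Z_j=B\,2^{t_j}\mathbf 1\{y_j\text{ is in the depth-}t_j\text{ cell of }x_j\}$, and for $j\notin S$ let $Z_j=1$. From (2) and $1-\psi_j\ge4^{-\psi_j}$,
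$$
4^{-\tau|\mathbf t|}Y^2\le16^{|\psi|}\,4^{-|S|}(D_\kappa f)^2\prod_{j\in S}Z_jW_j .
$$

**Step 2: matching variables of equal type.** Expand $f$ on the cube $\prod_j\{y_j,y_j'\}$ as $\sum_U\beta_U\prod_{j\in U}\sigma_j$, where $\sigma_j=1$ selects $y_j$ and $\sigma_j=-1$ selects $y_j'$. Then $D_\kappa f=2^{|S|}\sum'_U\beta_U$, where $\sum'$ runs over the sets $U$ that meet every block in an odd number of variables.

Swapping $y_j$ and $y_j'$ preserves the law of the round and every $Z_i$ and $W_i$. It changes the sign of $\beta_U$ exactly when $j\in U$. Averaging over all swaps therefore replaces $(D_\kappa f)^2$ by $4^{|S|}\sum'_U\beta_U^2$.

Each such $U$ has at least as many variables of every type as $S$ does. So there is a type-preserving injection $j\mapsto j'$ from $S\setminus U$ to $U\setminus S$. As $j'\notin S$, we have $W_j\le2^{t_j}4^{\ell_j}=W_{j'}$. Every $W_i$ is at least $1$, so $\prod_SW_j\le\prod_UW_j$. Hence
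$$
\mathbb E\big[4^{-\tau|\mathbf t|}Y^2\big]\le16^{|\psi|}\,\mathbb E\Big[\prod_jZ_j\sum_U\beta_U^2\prod_{j\in U}W_j\Big].\tag{3}
$$

**Step 3: factorization.** Condition on the coins and on all draws for the frozen variables. The kernel on the live variables is then a product of correlations $r_j$ with $1-r_j\le\omega_j\operatorname{dist}$. Inactive variables have $r_j\equiv1$. The restriction of $f$ has norm at most $1$ for this kernel, and $\beta_U=0$ if $U$ contains a frozen variable.

Put $e_j^\pm=\frac12(r_j(y_j,\cdot)\pm r_j(y_j',\cdot))$. Then $\beta_U$ is the inner product of $f$ with the tensor whose factors are $e_j^-$ for $j\in U$ and $e_j^+$ for the other live $j$. Apart from the frozen $Z_j$, the conditional expectation in (3) is thus the quadratic form of $\bigotimes_jA_j$ at $f$, where
$$
\langle h,A_jh\rangle=\mathbb E\big[Z_j\big(\langle h,e_j^+\rangle^2+W_j\langle h,e_j^-\rangle^2\big)\big].
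$$
We have $\mathbb EZ_j\le1+B\psi_j$ and $\|e_j^-\|^2\le\omega_j2^{-t_j}/2$. Consequently
$$
\mathbb E\big[Z_jW_j\|e_j^-\|^2\big]\le\frac{\omega_j}2\Big(\sum_{i\ge0:\,2^i<1/\psi_j}2^{i}+\frac B{\psi_j}\Big)\le\frac{B\omega_j}{\psi_j}.\tag{4}
$$
If $\psi_j=1/2$, this gives $\|A_j\|\le1+B\psi_j+2B\omega_j$.

Otherwise (4) is at most $1/4$. Fix a value $o$, let $e=r_j(o,\cdot)$, and write $h=\alpha e+h'$ with $h'\perp e$. Since $\|e_j^+-e\|^2\le2\omega_j$ and $e_j^+\perp e_j^-$,
$$
\langle h,e_j^+\rangle^2\le\big(|\alpha|+\sqrt{2\omega_j}\,\|h'\|\big)^2\le(1+4\omega_j)\big(\alpha^2+\tfrac12\|h'\|^2\big),
$$
$$
\langle h,e_j^-\rangle^2\le\|e_j^-\|^2\big(4\omega_j\alpha^2+2\|h'\|^2\big).
$$
It follows that $\|A_j\|\le(1+B\psi_j)(1+5\omega_j)$. Multiplying these bounds and integrating the frozen $Z_j$ proves the first claim. By (2) and Cauchy–Schwarz, $Y$ is integrable.

**Step 4: the mean.** Let $\mu_j^t$ be the uniform law on the depth-$t$ cell of $x_j$. Condition on the coins, ranks, depths, tags and $\mathcal E$. The pairs $(y_j,y_j')$ remain independent, and each block contains exactly one member of $S$.

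The conditional mean of $D_\kappa f$ is therefore the integral $f_{S,\mathbf t}(x)$ of $f$ against a product measure with the following factors:

- $\mu_j^{t_j+1}-\mu_j^{t_j}$ for $j\in S$;
- $\delta_{x_k}$ for a branching variable with a nested variable in $S$;
- $\mu_j^0$ for all other variables.

Thus the pair $(S,\mathbf t)$ contributes $f_{S,\mathbf t}(x)$ to $\mathbb EY$. Sum over admissible $S$ and all depths below $N$. For each branching variable $k$, the terms with no nested member add up to $\delta_{x_k}\otimes\bigotimes_j\mu_j^0$. Adding the remaining terms gives $\delta_{x_k}\otimes\bigotimes_j\mu_j^N$, where $\mu_j^N=\delta_{x_j}$ for qualitative $j$. Let $N\to\infty$ and use the continuity of $f$. ∎

**Truncation and cost.** Let $\Psi$ consist of the candidates with $|\psi|\le9BG$. Rounding the numbers $\min(1/2,4B\omega_j)$ upward gives a sufficient $\psi^*\in\Psi$. For sufficient $\psi$ with $|\psi|\le18BG$, the bound in Lemma 1 is at most some $V=e^{CG}$. By (2), Cauchy–Schwarz and $\tau\le1/4$,
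$$
|\mathbb E\bar Y-f(x)|^2\le V\big(\mathbb P(|S|>K)+2^{-\Lambda/2}\big)\le V\big(u^{-K}e^{18BGu}+2^{-\Lambda/2}\big)
$$
for any $u>1$. Choose $u$ so that $u^\tau=2(1-2^{-\tau})^{-2}$. Given $\varepsilon\in(0,1]$, take the smallest $K$ and $\Lambda$ that make each of the two terms at most $\varepsilon^2/2$. Then $u^K\le e^{CG}\varepsilon^{-2}$ and $2^\Lambda\le e^{CG}\varepsilon^{-4}$. The bias is at most $\varepsilon$, and
$$
\mathbb E\bar Y^2\le4^{\tau\Lambda}V\le e^{CG}\varepsilon^{-8\tau}.
$$

A profile with $s$ blocks is determined by its sorted list of ranks and the corresponding list of depths. So a round contains at most $\binom{s+J}s\binom{s+\Lambda}s$ such profiles. The binomial theorem gives $\binom{s+J}s\le(1-2^{-\tau})^{-s}2^{\tau J}$. The number of evaluations in a round is therefore at most
$$
\sum_{s\le K}2^s\binom{s+J}s\binom{s+\Lambda}s\le2u^{\tau K}2^{\tau(J+\Lambda)}\le e^{CG}p^\tau\varepsilon^{-6\tau}.
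$$

**Selection.** Form $\mathcal X'$ by restricting each quantitative variable to a grid of mesh at most $\varepsilon^2/(2G)$. Rounding to this grid changes $f$ by at most $\varepsilon$.

By Chebyshev's inequality, a mean of $e^{CG}\varepsilon^{-2-8\tau}$ rounds is within $2\varepsilon$ of $f(x)$ with probability at least $3/4$. Take the median of $C\log(2J^p|\mathcal X'|/\delta)$ such means. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$
\max_{\mathcal X'}|\hat f_\psi-f|\le2\varepsilon\quad\text{for all sufficient }\psi\text{ with }|\psi|\le18BG.
$$
This applies to every $\psi^*\vee\psi'$ with $\psi'\in\Psi$. So the criterion in (1) is at most $4\varepsilon$ at $\psi^*$, and hence at $\hat\psi$. Comparing $\hat\psi$ with $\hat\psi\vee\psi^*$ gives $|\hat f_{\hat\psi}-f|\le6\varepsilon$ on the grid.

Extend $\hat f_{\hat\psi}$ by rounding. Since $\log(J^p|\mathcal X'|)\le Cp\log(2JG/\varepsilon)$, we obtain uniform error $7\varepsilon$ from at most
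$$
e^{CG}p^{1+2\tau}\varepsilon^{-2-15\tau}\log(1/\delta)\tag{5}
$$
evaluations. This proves (a) for $d=0$.

**Shared variables.** The Matérn RKHS is norm-equivalent to the Sobolev space $H^{\nu+d/2}([0,1]^d)$ (Bull, 2011). It therefore embeds in $C^{\nu'}$ for every $\nu'<\nu$.

Let $I_s$ be piecewise polynomial interpolation of coordinate degree $\lceil\nu\rceil$, at equispaced nodes in the dyadic cubes of side $2^{-s}$. Put $I_{-1}=0$. These operators are uniformly bounded in the supremum norm. They satisfy $I_sI_{s-1}=I_{s-1}$ and $\|h-I_sh\|_\infty\le C2^{-s\nu'}\|h\|$.

For a node $w$ of $I_s$, put $f_{s,w}=(f-I_{s-1}f)(w,\cdot)$. The RKHS is a tensor product, so $\|f_{s,w}\|\le C2^{-s\nu'}$. One value of $f_{s,w}$ costs a bounded number of values of $f$.

Let $N$ be the least integer with $(N+1)2^{-N\nu'}\le\varepsilon$ and $N\ge0$. For $s\le N$, apply the case $d=0$ to each $f_{s,w}$ with relative accuracy $2^{-(N-s)\nu'}$, dividing $\delta$ equally among all nodes. Substitute the estimates in
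$$
I_Nf=\sum_{s\le N}I_s(f-I_{s-1}f).
$$
The total error is at most $C(N+1)2^{-N\nu'}\le C\varepsilon$. Stage $s$ has at most $C2^{sd}$ nodes, so by (5) the cost is at most
$$
e^{CG}p^{1+2\tau}(N+1)^2\,2^{N\max(d,\,(2+15\tau)\nu')}\log(1/\delta).
$$
Taking $\tau$ small and $\nu'$ close to $\nu$ proves (a).

**Regret.** Since $r_n(f)\le2$, part (b) is trivial if $n\le p$ or $\Gamma>\log n$. Otherwise divide the budget equally among $G=1,\dots,\lceil\log n\rceil$, reserving one evaluation in each share. In each share apply (a) with $\delta=\varepsilon$, where $\varepsilon$ is the smallest affordable power of $1/2$. In the second batch, evaluate $f$ at a maximizer of each reconstruction.

Consider $G=\max(1,\lceil\Gamma\rceil)$. This share gives expected regret at most
$$
C\varepsilon\le C\big(e^{CG}p^{1+\eta}\log n\,/\,n\big)^{1/(1/a+2\eta)}.
$$
If no $\varepsilon$ is affordable, the right side is at least $2$ after enlarging $C$. Since $p\le n$, starting from a smaller $\eta$ gives (b). ∎

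### A.3 Proof of Theorem 3

We hide a kernel function with a random center under a Gaussian function of small norm. Exact evaluations allow finite differences of any order, so the Gaussian function must dominate on every linear combination of few values. Write $\langle c,h\rangle=\sum_xc(x)h(x)$ for such a combination, and put $\lambda=1/4000$.

**Lemma 2.** *Let $z_i,u_i$, $i\le m$, be real functions on a finite set. Suppose each $z_i$ takes at most three values and $|z_i|\le\omega_i\le1$. Let $\Omega=\sum_i\omega_i$, let the $\sigma_i$ be independent uniform signs, and put*
$$
s_0=\prod_i\big(1+\sigma_i(z_i+u_i)\big),\qquad Q(x,x')=\prod_i\big(1+\lambda z_i(x)z_i(x')+\lambda^{-1}u_i(x)u_i(x')\big).
$$
*If $c$ is supported on at most $n$ points, then $\mathbb E|\langle c,s_0\rangle|\le n^{21}e^{\Omega/16}(c^\top Qc)^{1/2}$.*

*Proof.* Order the $\omega_i$ increasingly. Let $\|c\|_i$ be the seminorm defined by the first $i$ factors of $Q$. Define further seminorms as follows. Put $|c|_0=|\sum_xc(x)|$. Let $|c|_i$ be the quadratic mean of the two numbers $|(1\pm(z_i+u_i))c|_{i-1}$ if $\omega_i\le1/100$, and their arithmetic mean otherwise. Then $\mathbb E|\langle c,s_0\rangle|\le|c|_m$.

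We prove by induction on $i$, for all $n$ and $c$ together, that
$$
|c|_i\le n^{21}\prod_{h\le i}(1+\omega_h/8)^{1/2}\,\|c\|_i .
$$
The case $i=0$ is clear. Let $H$ be the coefficient on the right at stage $i-1$. Let $\alpha,\beta,\upsilon$ be the $\|\cdot\|_{i-1}$ seminorms of $c$, $z_ic$ and $u_ic$, so that
$$
\|c\|_i^2=\alpha^2+\lambda\beta^2+\upsilon^2/\lambda .
$$
Let $z^0$ be the most frequent value of $z_i$ on the support of $c$. Then $c'=(z_i-z^0)c$ is supported on at most $2n/3$ points. Since $(2/3)^{21}\le\lambda$, the induction hypothesis gives
$$
|c|_{i-1}\le H\alpha,\qquad|c'|_{i-1}\le H\lambda(\beta+\omega_i\alpha),\qquad|u_ic|_{i-1}\le H\upsilon .
$$

If $\omega_i\le1/100$, the seminorm $|\cdot|_{i-1}$ obeys the parallelogram law. Hence
$$
|c|_i^2=|c|_{i-1}^2+|z^0c+c'+u_ic|_{i-1}^2\le H^2\big[\alpha^2+(2\omega_i\alpha+\lambda\beta+\upsilon)^2\big]\le H^2(1+12\omega_i^2)\|c\|_i^2,
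$$
and $12\omega_i^2\le\omega_i/8$.

If $\omega_i>1/100$, use $|z^0|\le1$ and then Cauchy–Schwarz:
$$
|c|_i\le|c|_{i-1}+|c'|_{i-1}+|u_ic|_{i-1}\le H\big[(1+\lambda)\alpha+\lambda\beta+\upsilon\big]\le H(1+5\lambda)^{1/2}\|c\|_i .
$$
Here $5\lambda\le\omega_i/8$, which completes the induction. ∎

**Lemma 3.** *Let $F$ be a centered Gaussian function on a finite set, and let $s$ be an independent random function with finitely many possible values. Let $P_0$ and $P_1$ be the joint laws of $s$ and the record of an $n$-evaluation procedure, run on $F$ and on $F+s$ respectively. Suppose that*
$$
\mathbb E|\langle c,s\rangle|\le\varepsilon\operatorname{sd}\langle c,F\rangle
$$
*for all $c$ supported on at most $n$ points. Then $\operatorname{TV}(P_0,P_1)\le n\varepsilon$. If the same bound holds for the root mean square of $\langle c,s\rangle$, then $\operatorname{TV}(P_0,P_1)\le\varepsilon\sqrt n/2$.*

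*Proof.* Fix the internal randomness of the procedure. Given the first $i-1$ observations, let $\langle c_i,F\rangle$ be the value at the $i$th point minus its best linear predictor from the earlier points, under the law of $F$. Then $c_i$ is supported on at most $i$ points.

Given $s$ and the past, the next observation is Gaussian under both laws. The variances agree and the means differ by $\langle c_i,s\rangle$. If the variance is zero, the hypothesis makes this difference zero. Under $P_0$, the vector $c_i$ is independent of $s$.

Summing the $P_0$-expected total variation distances of the conditional laws gives the first claim. Under the second hypothesis, the chain rule gives $\operatorname{KL}(P_0\|P_1)\le n\varepsilon^2/2$, and Pinsker's inequality finishes the proof. ∎

**The signal.** Take $d=0$ for now. We choose a random point $x^*$ and put $s=R(x^*,\cdot)$ and $\bar s=\mathbb Es>0$. We show that $s=\bar s\,s_0$ with $s_0$ as in Lemma 2.

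We also bound $\Sigma$, the sum of the squared norms of all functions $\bar s\prod_i\varphi_i$ with $\varphi_i\in\{1,\sqrt\lambda\,z_i,u_i/\sqrt\lambda\}$. Both $s$ and $\Sigma$ factor over the branching variables, so each $k$ can be treated separately.

*Case 1: $\sum_b\Gamma_{kb}>\lambda^2\omega_k$.* Let $x_k^*=b$ maximize $\Gamma_{kb}$. Give each $j\in\mathcal V_{kb}$ level 1 or 2 according to a sign $\sigma_j$. On branch $b$, let $z_j=\pm\omega_j/(2-\omega_j)$ at these two levels. Let $z_j=0$ everywhere else, and let $u_j=0$. Then
$$
R_k(x^*,\cdot)=\bar s_k\prod_j(1+\sigma_jz_j),
$$
where $\bar s_k$ is the mean of the left side. The function $\bar s_k\prod_{j\in U}z_j$ equals $\mathbb E[R_k(x^*,\cdot)\prod_{j\in U}\sigma_j]$. Its squared norm is $\prod_{j\in U}(\omega_j/2)\prod_{j\in\mathcal V_{kb}\setminus U}(1-\omega_j/2)$. So this factor contributes
$$
\prod_j(1-\omega_j/2+\lambda\omega_j/2)\le\prod_j(1-\omega_j/4)
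$$
to $\Sigma$.

*Case 2: $\sum_b\Gamma_{kb}\le\lambda^2\omega_k$.* Fix points $o_1,o_2$ in branches 1 and 2, and let one sign $\sigma_k$ choose between them. Put $e^\pm=\frac12(R_k(o_1,\cdot)\pm R_k(o_2,\cdot))$. Then $\bar s_k=e^+$, $\|e^+\|^2=1-\omega_k/2$ and $\|e^-\|^2=\omega_k/2$. Define
$$
z_k(x)=\frac{T_k(1,x_k)-T_k(2,x_k)}{T_k(1,x_k)+T_k(2,x_k)},\qquad u_k=\frac{e^-}{e^+}-z_k .
$$
The function $z_k$ takes at most three values. Since $1-1/M_{kb}\le\Gamma_{kb}\le\omega_k$, all entries of $T_k$ lie in $[1-\omega_k,1]$. Hence $|z_k|\le\omega_k$.

By Appendix A.1, the functions $h_b(x)=R_k(o_b,x)-T_k(b,x_k)$ are orthogonal. Each is supported on its own branch and has squared norm $1-1/M_{kb}$. Moreover
$$
e^+u_k=\tfrac12\big[(1-z_k)h_1-(1+z_k)h_2\big],
$$
and $z_k$ is constant on each branch. Thus $\|e^+u_k\|^2\le\lambda^2\omega_k$, and $\|e^+z_k\|^2=\|e^--e^+u_k\|^2\le\omega_k$. This factor contributes at most $1-\omega_k/2+2\lambda\omega_k\le1-\omega_k/4$ to $\Sigma$.

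Let $\Omega$ be the total weight of the variables that received a sign. The two cases give
$$
\Omega\ge\frac{\lambda^2\Gamma}{2g},\qquad\Sigma\le e^{-\Omega/4},\qquad\bar s(x)\le\|\bar s\|\le e^{-\Omega/4}.
$$

**Hiding the signal.** Let $F$ be centered Gaussian with covariance $10^{-4}e^{\Omega/4}\,\bar s(x)\bar s(x')Q(x,x')$. Then $\mathbb E\|F\|^2=10^{-4}e^{\Omega/4}\Sigma\le10^{-4}$.

Apply Lemma 2 to $\bar s c$. This verifies the hypothesis of Lemma 3 with $\varepsilon=100\,n^{21}e^{-\Omega/16}$. Let $\hat x$ be the best evaluated point. It is independent of $s$ under $P_0$, and $0\le s\le1$. So under $P_1$,
$$
\mathbb E\,s(\hat x)\le e^{-\Omega/4}+100\,n^{22}e^{-\Omega/16}\le101\,n^{22}e^{-\Omega/16}.
$$
This is at most $0.4$ when $n\le ce^{c\Gamma}$ and $c=c(g)$ is small.

Run the procedure on $f=(F+s)/2$. Since $s(x^*)=1$, its regret is at least $\frac12(1-s(\hat x)-2\|F\|)$. The event $\|F\|\le1$ has probability at least $1-10^{-4}$ and implies $\|f\|\le1$. The expected regret on this event is at least
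$$
\tfrac12(1-10^{-4}-0.4-0.02)>\tfrac14 .
$$
Hence some $f$ in the unit ball has $r_n(f)\ge1/4$.

If $d\ge1$, multiply $f$ by $R_\theta(w_0,w)$ for a fixed $w_0$. This preserves the norm, and an evaluation reveals no more than before. The multiplier lies in $(0,1]$ and equals $1$ at $w_0$, so the same lower bound on the regret holds. ∎

### A.4 Proof of Theorem 4

Take two branches and $\gamma=1$. The first branch carries $m=p-1$ variables $v_j=\pm1$ with $\omega_j=1/m$, and the second carries none. Their magnitudes are $(1-\frac1{2m})^{-m}\le2$ and $1$. The kernel is valid by Theorem 1.

For $U\ne\emptyset$, let $\chi_U=\prod_{j\in U}v_j$ on the first branch and $\chi_U=0$ on the second. These functions are orthogonal, and
$$
\|\chi_U\|^2=(2m)^{|U|}\big(1-\tfrac1{2m}\big)^{|U|-m}\le2(2m)^{|U|}.
$$
Put $k=\lceil A\rceil+2$, $N=\binom mk$ and $F_\beta=N^{-1}\sum_{|U|=k}\beta_U\chi_U$. Then $\|F_\beta\|^2\le2(2k)^k|\beta|_2^2/N$. It suffices to prove the bounds for functions whose norm is bounded in terms of $A$, and then rescale.

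Let $F$ have independent standard normal coefficients. With probability tending to $1$, its norm is bounded in terms of $A$ and $\|F\|_\infty\le2\sqrt{m/N}=o(n^{-1/2})$.

Let $h_\sigma$ have coefficients $\prod_{j\in U}\sigma_j$, with uniform signs $\sigma_j$. It has maximum $1$ and the same second moments as $F$. On the first branch it equals $(m^{-1}\sum_j\sigma_jv_j)^k+O(k^2/m)$.

Say that the procedure *hits* if it evaluates a point with $h_\sigma\ge1/2$. If its points are independent of $\sigma$, Hoeffding's inequality bounds the probability of a hit by $2ne^{-m/18}$ for large $m$. For $n^{-1/2}\le\varepsilon\le1$, the regret on $F+\varepsilon h_\sigma$ is at least $\varepsilon/4$ whenever there is no hit and the bound on $\|F\|_\infty$ holds. As in Appendix A.3, this remains true after multiplication by $R_\theta(w_0,w)$.

*(a)* Take $\varepsilon=n^{-1/2}$. By the second claim of Lemma 3, a hit has probability at most $1/2+o(1)$. This gives the first bound.

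For $n\le p/200$, use $F$ with $k=1$ instead. Then $\mathbb E\max F=\sqrt{2/\pi}$. The posterior mean of the coefficient vector has expected squared length at most $n$. So the best evaluated point satisfies $\mathbb EF(\hat x)\le\sqrt{n/m}\le0.1$. As $\mathbb E\|F\|^2\le4$, the event $\|F\|>20$ contributes at most $0.4$ to the expected regret. Its complement therefore contributes at least $0.29$.

*(b)* Condition on the internal randomness, which fixes the first batch. The mutual information between $\sigma$ and the values in this batch is at most the mean divergence of their law from the law under $F$. The second moments agree, so this is at most $n\varepsilon^2/2$. These values determine all evaluated points, and Fano's inequality gives
$$
\mathbb P(\text{hit})\le\frac{n\varepsilon^2/2+\log2}{m/18-\log(2n)}.
$$
With $\varepsilon^2=\min(1,m/(20n))$, this is below $1/2$ for large $m$.

*(c)* We use the standard trace argument (see Kunsch, 2018, Proposition 2.7). Run the procedure on the zero function. Let $\Pi$ be the orthogonal projection onto the vectors $\beta$ for which $F_\beta$ vanishes at the evaluated points. Its rank is at least $N-n\ge N/2$.

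Write $\chi(v)=(\chi_U(v))_{|U|=k}$. The average of $|\Pi\chi(v)|_2^2$ over $v$ equals the rank of $\Pi$. So for some $v$, the vector $\beta=\Pi\chi(v)$ has $|\beta|_2^2\le N$ and $F_\beta(v)\ge1/2$. On $F_\beta$ the procedure observes only zeros.

*(d)* Use $f=h_\sigma$. At each point $\mathbb Eh_\sigma^2\le1/N$. By the chain rule, the divergence between the record under $f=0$ and the record under $h_\sigma$ has mean $O(n/N)$, which tends to zero. A hit therefore has probability $o(1)$, and without a hit the regret is at least $1/2$. ∎
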